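# What Ego Networks Reveal About Global Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information about community structure is contained in the ego networks of a sparse random graph. The null model is a Chung–Lu graph with bounded weights and average degree of order $d\to\infty$. The alternative is any latent-position model with the same expected degrees that changes each edge probability by a relative amount at most $\varepsilon$, where $\varepsilon$ is below a small constant. Put $S=d\varepsilon^2$ and assume $d^2(1+S)^7=o(n)$. We prove that whenever the standardized Erdős–Zuckerberg (EZ) statistic of Gao and Lafferty has a finite asymptotic mean, it is asymptotically sufficient for the collection of all $n$ ego networks. It is even sufficient for the labeled list of all degrees and all triangles. The one-sided EZ test is therefore asymptotically most powerful among tests that use these data, with no restriction on computation. For block models with $k$ communities in this range, $k^{4/3}$ is the exact order of the signal-to-noise ratio needed for local detection. For bounded $S$ our condition is $d=o(\sqrt n)$, which is optimal up to a polylogarithmic factor.

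## 1 Introduction

Large networks are often studied through small pieces of them. A standard piece is the *ego network* of a node, the graph induced on its neighbors. Degree distributions, clustering coefficients and counts of mutual friends can all be read from ego networks, as can the neighborhood subgraph frequencies studied by Ugander, Backstrom and Kleinberg (2013). Communities, in contrast, are a property of the whole graph. This paper asks how much of that property survives in the pieces.

Gao and Lafferty (2017b) showed that some of it does. From the densities $E,V,T$ of edges, vees and triangles they formed the EZ characteristic
$$\chi_{ez}=T-(V/E)^3 .$$
It vanishes when a network has degree heterogeneity but no communities. In a degree-corrected block model with $k$ communities and connection probabilities $a$ and $b$, the resulting test is consistent when
$$\frac{n(a-b)^2}{k^{4/3}(a+b)}\to\infty. \tag{1.1}$$
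Gao and Lafferty (2017a) asked whether the factor $k^{4/3}$ is optimal, and their later paper lists lower bounds and more powerful tests as open directions. With the whole graph in hand, exhaustive search succeeds with $k\log k$ in place of $k^{4/3}$ (Banks et al., 2016). This leaves open what local information can achieve. The EZ test keeps only three numbers from $n$ ego networks, so one might expect a richer use of them to do better.

We show that in a broad sparse regime it cannot. Under assumption (2.2) below, the likelihood ratio of all the ego networks together is
$$\exp\bigl(\delta Z_n-\delta^2/2\bigr)+o_P(1),$$
where $Z_n$ is the standardized EZ statistic and $\delta$ is its asymptotic mean, assumed finite. The same formula holds for block models, mixed-membership models and all other degree-matched latent-position alternatives that satisfy (2.2). Within this regime it gives the exact power envelope for local tests, and shows that (1.1) is necessary for their consistency. It also yields networks whose communities are evident from the spectrum, while their ego networks are jointly indistinguishable from those of an Erdős–Rényi graph.

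Earlier optimality results mostly concern the full adjacency matrix. Below the detection threshold, its likelihood ratio is described by cycles of all lengths (Mossel, Neeman and Sly, 2015; Banerjee, 2018; Banerjee and Ma, 2017). Jin, Ke and Luo (2021) obtain rate-optimal tests from signed polygons under severe degree heterogeneity, and point out that the signal in triangle statistics can cancel. Lower bounds for the full matrix do not apply once the full matrix is informative, which is the main case here. A second line of work restricts the test to be a polynomial of low degree (Rush et al., 2023; Bangachev and Bresler, 2025). We restrict the data and allow any test. Finally, the shotgun assembly problem asks whether unlabeled neighborhoods determine a graph (Mossel and Ross, 2019; Gaudio and Mossel, 2022). For ego networks the transition is at average degree about $\sqrt n$ (Huang and Tikhomirov, 2021). Our theorem identifies the statistical information that remains below this transition.

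Section 2 gives the model and the main theorem. Section 3 treats examples and the optimality of the range of degrees. The proofs are in the appendix.

## 2 Sufficiency of the EZ Statistic

Node $i\in[n]$ has a weight $W_i$ and a latent position $\xi_i$ in an arbitrary probability space. The two sequences are i.i.d. and independent of each other. We assume $0<W_i\le\bar w$ for a fixed constant $\bar w$, and $\mathbb EW_i^2=1$. Let $F$ be a symmetric kernel with
$$|F|\le\varepsilon,\qquad \mathbb EF(x,\xi_1)=0\quad\text{for every }x.$$
Under the alternative $P$, the edges $A_{ij}$ are conditionally independent Bernoulli variables with means
$$\theta_{ij}=p\,W_iW_j\bigl(1+F(\xi_i,\xi_j)\bigr). \tag{2.1}$$
The null $Q$ is the same model with $F=0$. Since $F$ is centered, the two models have the same expected degrees. Everything except $\bar w$ may depend on $n$. Write
$$d=np,\qquad S=d\varepsilon^2,\qquad \tau=\mathbb E\,F(\xi_1,\xi_2)F(\xi_2,\xi_3)F(\xi_3,\xi_1),\qquad \delta_n=\frac{\tau d^{3/2}}{\sqrt6}.$$

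**Proposition 2.1.** *Let $E=\mathbb E_PA_{12}$, $V=\mathbb E_PA_{12}A_{13}$ and $T=\mathbb E_PA_{12}A_{13}A_{23}$. Then $\chi_{ez}=p^3\tau$.*

*Proof.* Expand the products of the factors $1+F$. A product of $F$'s along a graph with a leaf has mean zero. Hence $E=p(\mathbb EW)^2$, $V=p^2(\mathbb EW)^2$ and $T=p^3(1+\tau)$. ∎

### 2.1 The local likelihood ratio

The *local data* $\mathcal D$ consist of the degree of every node and the list of all triangles, with node names included. They determine each ego network up to isomorphism: the triangles through a node give the edges among its neighbors, and its degree gives the number of neighbors. They also determine the triangle-weighted adjacency matrix used in motif clustering (Benson, Gleich and Leskovec, 2016). A *local test* is any function of $\mathcal D$ with values in $[0,1]$.

Let $\hat E,\hat V,\hat T$ be the averages of $A_{ij}$, $A_{ij}A_{il}$ and $A_{ij}A_{il}A_{jl}$ over distinct indices. Set
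$$Z_n=\sqrt{\binom n3}\;\frac{\hat T-(\hat V/\hat E)^3}{(\hat V/\hat E)^{3/2}},$$
with $Z_n=0$ if $\hat V=0$. This statistic uses no model parameters and can be computed from the unlabeled ego networks. Let $L_n$ be the likelihood ratio of $\mathcal D$ under $P$ relative to $Q$.

**Theorem 2.2.** *There is a constant $c_0=c_0(\bar w)>0$ for which the following holds. Assume*
$$\varepsilon\le c_0,\qquad d\to\infty,\qquad d^2(1+S)^7=o(n), \tag{2.2}$$
*and suppose $\delta_n\to\delta\in\mathbb R$. Then $Z_n\leadsto N(0,1)$ under $Q$, $Z_n\leadsto N(\delta,1)$ under $P$, and*
$$L_n-\exp\bigl(\delta Z_n-\delta^2/2\bigr)\to0\quad\text{in }Q\text{-probability}. \tag{2.3}$$
*Moreover, $Z_n$ is asymptotically sufficient for $\mathcal D$:*
$$\mathbb E_Q\bigl|L_n-\mathbb E_Q(L_n\mid Z_n)\bigr|\to0. \tag{2.4}$$

Condition (2.2) covers every $d\to\infty$ with $d=o(\sqrt n)$ when $S$ is bounded. When $d=o(n^{1/9})$ it covers every $\varepsilon\le c_0$, so the signal-to-noise ratio may be a power of $n$. There is no condition on the rank of $F$. We do not claim that the exponent $7$ is optimal.

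The normal limits were proved by Gao and Lafferty (2017b) for block models with $d=o(n^{1/3})$, under a weaker moment condition on the weights. The main new statements are (2.3) and (2.4).

### 2.2 Power of local tests

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.3.** *Assume (2.2).*

1. *If $\delta_n\to\delta\in\mathbb R$, every sequence of local tests with $\limsup\mathbb E_Q\phi_n\le\alpha\in(0,1)$ satisfies*
$$\limsup\mathbb E_P\phi_n\le\Phi(|\delta|-z_\alpha).$$
*The bound is attained by rejecting when $Z_n>z_\alpha$ if $\delta\ge0$, and when $Z_n<-z_\alpha$ if $\delta<0$.*
2. *Local tests with both error probabilities tending to zero exist if and only if $|\delta_n|\to\infty$.*
3. *Suppose two models satisfying (2.2) have the same $p$, the same weight distribution and the same finite limit $\delta$. Then the total variation distance between their laws of $\mathcal D$ tends to zero.*

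The competing tests in part 1 may know $p$, $F$ and the distributions of $W$ and $\xi$. The EZ test needs only the sign of $\delta$.

### 2.3 Idea of the proof

The likelihood of $\mathcal D$ is a sum over graphs with prescribed degrees and no further triangles. We avoid evaluating it by revealing more than $\mathcal D$.

Split the edges into groups of about $\ell$. In each group reveal the endpoints, but hide how they are paired. This gives the degrees and divides the signal in the edges by $\ell$. Then reveal the pairing only where it could create a loop, a repeated edge or a triangle. When $d^2\ell^4\ll n$, these places form small clusters. The second moment of the resulting likelihood ratio is a sum of positive semidefinite kernels in the latent variables, so a union bound over clusters is legitimate. Only single triangles contribute in the limit.

Independence of the groups requires a Poisson multigraph, whose repeated edges carry information that the simple graph does not. We cancel this information by multiplying the signal on each pair by an independent complex variable with mean one and vanishing higher moments.

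## 3 Examples

### 3.1 Degree-corrected block models

Let $\xi_i$ be uniform on $[k]$, $k\ge2$. Let $\theta_{ij}$ equal $W_iW_ja$ within communities and $W_iW_jb$ between them. This is (2.1) with
$$p=\frac{a+(k-1)b}{k},\qquad F(x,y)=\frac{a-b}{p}\Bigl(\mathbb 1\{x=y\}-\frac1k\Bigr),\qquad \varepsilon=\frac{|a-b|}{p}.$$
Here
$$S=\frac{n(a-b)^2}{p},\qquad \delta_n^2=\frac{(k-1)^2S^3}{6k^6}.$$
Under (2.2), a consistent local test therefore exists exactly when $S/k^{4/3}\to\infty$, which is (1.1). If $S/k^{4/3}\to0$, no local test is asymptotically better than guessing. By part 3 of Theorem 2.3, local data also cannot separate two values of $k$ whose parameters give the same $p$ and the same finite $\delta$.

The whole graph is more informative. The following is a version of the first-moment bound of Banks et al. (2016).

**Proposition 3.1.** *Let $W\equiv1$, $|a-b|\le p$ and $k=o(n)$. If $S\ge Ck\log k$ for a large absolute constant $C$, there is a consistent test based on $A$.*

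For example, take $d=n^{1/10}$, $|a-b|=c_0p$ and $k\asymp d^{9/10}$. The communities are detectable from the graph, but every local test is asymptotically powerless.

### 3.2 Communities that leave no local trace

Let $W\equiv1$, let $\xi_i=(s_i,t_i)$ be uniform on $\{\pm1\}^2$, and put
$$F(\xi_i,\xi_j)=\frac\varepsilon2(s_is_j-t_it_j). \tag{3.1}$$
One attribute is assortative and the other is disassortative, and $\tau=0$.

**Proposition 3.2.** *In model (3.1), suppose $\varepsilon\le1$, $\log n\le d\le n/2$ and $S\ge C$ for a large absolute constant $C$. Then a test based on the operator norm of $A-\mathbb E_QA$ is consistent.*

With $\varepsilon=c_0$ and $d=n^{1/10}$, the signal exceeds what the spectral test needs by a power of $n$. Yet by Theorem 2.3 the joint law of all degrees and all triangles is within $o(1)$, in total variation, of its law in an Erdős–Rényi graph.

### 3.3 Denser networks

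**Proposition 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $W\equiv1$ and $\sqrt n\log^Cn\le d\le cn$. For every isomorphism-invariant test based on $A$, there is a test based on the unlabeled ego networks whose power is at least as large and whose level is larger by at most $o(1)$.*

Apply this to Proposition 3.2 with $S$ a large constant. Then $\delta=0$, but there is a consistent local test. Thus the range $d=o(\sqrt n)$ in Theorem 2.2 cannot be enlarged by more than a polylogarithmic factor.

## 4 Summary

Under (2.2), the best achievable power of a local test is determined by the EZ characteristic, and the EZ test achieves it. In this regime the factor $k^{4/3}$ is a limitation of the local data themselves. For bounded signal-to-noise ratio, the description holds up to average degree $o(\sqrt n)$ and fails shortly beyond $\sqrt n$. Unbounded weights, large relative perturbations, and the best dependence on $S$ in (2.2) remain open.

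## A Proofs

Section A.1 derives the results from two lemmas. These are proved in Section A.2, using four estimates from Section A.3.

### A.1 Proofs of Main Results

**Lemma A.1.** *Under (2.2) and $P$, we have $Z_n=(1+o_P(1))(\delta_n+G_n)+o_P(1)$ with $G_n=O_P(1)$. If $\delta_n$ is bounded, then $G_n\leadsto N(0,1)$.*

**Lemma A.2.** *Assume (2.2) and $\delta_n\to\delta\in\mathbb R$. For each fixed $\eta\in(0,1/2)$ there are real functions $\tilde L_n$ of $\mathcal D$ with*
$$\mathbb E_Q|\tilde L_n-L_n|\to0,\qquad \limsup\mathbb E_Q\tilde L_n^2\le e^{\beta\delta^2},\qquad\text{where }\beta=\frac{(1+\eta)^3}{(1-\eta)^6}.$$

*Proof of Theorem 2.2.* Lemma A.1, applied to $F$ and to the zero kernel, gives the normal limits. Let $X$ be standard normal, $f(x)=e^{\delta x-\delta^2/2}$ and $f_m=\min(f,m)$. Since $f_m$ is bounded and continuous,
$$\mathbb E_Q\tilde L_nf_m(Z_n)=\mathbb E_Pf_m(Z_n)+o(1)\to\mathbb Ef(X)f_m(X).$$
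Expanding the square and using $\mathbb Ef(X)^2=e^{\delta^2}$ gives
$$\limsup\mathbb E_Q\bigl(\tilde L_n-f_m(Z_n)\bigr)^2\le e^{\beta\delta^2}-e^{\delta^2}+\mathbb E\bigl(f(X)-f_m(X)\bigr)^2.$$
Pass to the $L^1$ norm, replace $\tilde L_n$ by $L_n$, and let $\eta\to0$. We obtain
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E_Q|L_n-f_m(Z_n)|=0. \tag{A.1}$$
Together with tightness of $Z_n$, this gives (2.3). The left side of (2.4) is at most $2\,\mathbb E_Q|L_n-f_m(Z_n)|$, so (2.4) also follows. ∎

*Proof of Theorem 2.3.* For $c>0$ we have $\mathbb E_P\phi_n\le c\,\mathbb E_Q\phi_n+\mathbb E_Q(L_n-c)_+$. By (A.1), the last term tends to $\mathbb E(f(X)-c)_+$. The choice $c=\exp(|\delta|z_\alpha-\delta^2/2)$ gives the bound in part 1, and the normal limits show that it is attained.

If $|\delta_n|\to\infty$, Lemma A.1 shows that rejecting for $|Z_n|>|\delta_n|/2$ is consistent. Otherwise part 1 applies along a subsequence and rules out consistency. Part 3 follows from (A.1), since both likelihood ratios are approximated by the same functions $f_m(Z_n)$. ∎

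*Proof of Proposition 3.1.* Consider the labelings $\sigma\in[k]^n$ with at most $n^2/k$ within-community pairs. Let $X_\sigma$ be the sum of $A_{ij}-p$ over those pairs. Reject if some $|X_\sigma|$ exceeds $|a-b|n^2/(16k)$. By Bernstein's inequality the level is at most $2k^ne^{-cnS/k}=o(1)$.

The true labeling has $(1+o_P(1))n^2/(2k)$ such pairs. Given this labeling, its statistic has mean at least $(1-o_P(1))|a-b|n^2/(4k)$ in absolute value and variance $O(pn^2/k)$. Chebyshev's inequality completes the proof. ∎

*Proof of Proposition 3.2.* We use Theorem 5.2 of Lei and Rinaldo (2015). If edges are independent, $n\max\theta_{ij}\le2d$ and $d\ge\log n$, then $\|A-\theta\|\le C'\sqrt d$ with probability tending to one, where $C'$ is absolute. Under $Q$ we have $\theta=\mathbb E_QA$. Under $P$, evaluating the quadratic form at $(s_i)/\sqrt n$ gives $\|\theta-\mathbb E_QA\|\ge(1-o_P(1))\sqrt{Sd}/2$. ∎

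*Proof of Proposition 3.3.* Huang and Tikhomirov (2021) prove the following for $n^{-1/2}\log^Cn\le p\le c$. With probability tending to one, every $n$-node graph with the same unlabeled radius-one neighborhoods as $G(n,p)$ is isomorphic to it. Given a test $\phi$, take its maximum over all graphs with the observed ego networks. The new test is always at least $\phi$, and equals $\phi$ with $Q$-probability tending to one. ∎

### A.2 Proofs of Auxiliary Results

Write $w_j=n^{-1}\sum_iW_i^j$. With probability tending to one,
$$|w_2-1|\le n^{-1/3}, \tag{A.2}$$
and then $w_1\ge1/(2\bar w)$ for large $n$.

*Proof of Lemma A.1.* Condition on $(W,\xi)$ and expand in the variables $A_{ij}-\theta_{ij}$, as in Gao and Lafferty (2017b). The conditional variances of $\hat E/p$ and $\hat V/p^2$ are $O(1/(nd))$. The linear and quadratic parts of $\hat T$ have variance $O(p^5/n^2+p^4/n^3)$, which is $o(p^6d^{-3})$ because $d^2=o(n)$. Its cubic part is $G/\binom n3$, where
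$$G=\sum_{i<j<l}(A_{ij}-\theta_{ij})(A_{il}-\theta_{il})(A_{jl}-\theta_{jl}).$$

Next expand the conditional means in $F$. Given $W$, products of $F$ along an edge or a two-edge path have mean zero, and two such products are uncorrelated unless they share at least two nodes. Their weighted averages are therefore $O_P(1/n)$. The weighted average of the triangle products is $w_2^3\tau+O_P(1/n+\varepsilon^3/\sqrt n)$. By (2.2), each of $(nd)^{-1/2}$, $1/n$ and $\varepsilon^3/\sqrt n$ is $o(d^{-3/2})$. Thus
$$\hat V/\hat E=pw_2\bigl(1+o_P(d^{-3/2})\bigr),\qquad \hat T=p^3w_2^3(1+\tau)+G\Big/\binom n3+o_P(p^3d^{-3/2}).$$
This gives the expansion with $G_n=G/\sqrt{d^3/6}$. The conditional variance of $G_n$ is $1+\tau+o_P(1)$, and $\tau\to0$ when $\delta_n$ is bounded.

A fixed conditional moment of $G$ is a sum over tuples of triangles that use each of their edges at least twice. Consider a connected component of the union, made of $t$ triangles, with $v$ nodes and $h$ edges. It contributes $O(n^vp^h)=O(d^hn^{v-h})$, where $v\le h\le3t/2$. This is $o(d^{3t/2})$ unless the component is one triangle taken twice. Hence the conditional moments of $G_n$ converge in probability to the Gaussian moments. ∎

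*Proof of Lemma A.2.* Fix weights satisfying (A.2). We prove the lemma conditionally, with bounds uniform in these weights. To remove the conditioning, set $\tilde L_n=0$ for other weights, take its conditional expectation given $\mathcal D$, and apply Jensen's inequality.

Constants $C$ may depend on $\bar w$ and $\eta$. Constants $C_1,C_2\ge1$ depend only on $\bar w$. We take $c_0\le1/24$ and $n$ large.

**Step 1: a Poisson representation of the null.** Let $\pi_x=W_x/\sum_yW_y\le C_1/n$. The index $e$ runs over pairs $\{x,y\}$ and loops $\{x,x\}$. Put $p_e=pW_xW_y$ for a pair and $p_e=pW_x^2/2$ for a loop. Define
$$N_0=\sum_ep_e\asymp nd,\qquad r_e=-\log(1-p_e),\qquad \nu_e=r_e-(1-\eta)p_e.$$
Then $\eta p_e\le\nu_e\le p_e\le C_1p$.

Draw $N\sim\text{Poisson}((1-\eta)N_0)$ *arcs*, with tails and heads sampled independently from $\pi$. Independently place $O_e\sim\text{Poisson}(\nu_e)$ *open edges* on each $e$. The total multiplicities $N_e$, ignoring directions, are independent $\text{Poisson}(r_e)$ variables. So the indicators $A_e=\mathbb 1\{N_e\ge1\}$, over pairs $e$, have the null law.

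**Step 2: a complex representation of the alternative.** Let $z_e=2e^{i\vartheta_e}$ be independent, where $\vartheta_e$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then
$$\mathbb Ez_e=1,\qquad \mathbb Ez_e^j=0\quad(j\ge2). \tag{A.3}$$
Put $\tilde F_{xy}=F(\xi_x,\xi_y)/(1-p_{xy})$ for $x\ne y$, and $\tilde F_{xx}=0$. For $\omega=(\xi,z)$ define the symmetric matrix $M_e=z_e\tilde F_e$, so that $|M_e|\le3\varepsilon$. For any symmetric matrix $M$ write
$$u(M)_x=\sum_y\pi_yM_{xy},\qquad M^\flat_{xy}=u(M)_x+u(M)_y-\sum_v\pi_vu(M)_v,\qquad \|u\|^2=\sum_x\pi_x|u_x|^2.$$
Set $K=(M-M^\flat)/(1-\eta)$ and $J_e=p_eM^\flat_e/\nu_e$. Then
$$\sum_y\pi_yK_{xy}=0,\qquad (1-\eta)p_eK_e+\nu_eJ_e=p_eM_e. \tag{A.4}$$
Define
$$\Lambda_\omega=\prod_{\text{arcs }(x,y)}(1+K_{xy})\ \prod_e\exp(-\nu_eJ_e)(1+J_e)^{O_e}.$$
Given $N_e$, the split into arcs and open edges is binomial. Using (A.4) and $\sum_ep_eK_e=0$, we get
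$$\mathbb E\bigl[\Lambda_\omega\mid(N_e)\bigr]=\prod_e\exp(-p_eM_e)\,(1+p_eM_e/r_e)^{N_e}.$$
By (A.3), the average of this expression over $z$ is
$$\prod_e\Bigl\{1+\frac{p_e\tilde F_e}{r_e}(N_e-r_e)\Bigr\}. \tag{A.5}$$
Each factor has mean one, and for a pair it equals $(1-\theta_e)/(1-p_e)$ when $N_e=0$. Hence the conditional expectation of (A.5) given $A$ is exactly the likelihood ratio of $A$ given $\xi$.

We now truncate. Call $\xi$ *balanced* if $\|u(\tilde F)\|\le\varepsilon n^{-1/4}$. This has probability tending to one, because $\mathbb E\|u(\tilde F)\|^2\le C\varepsilon^2/n$. Let $\mathcal G$ be the event that $\sum_eN_e\le(1+\eta)N_0$ and that the multigraph has maximum degree at most $\Delta=C(d+\log n)$, with $C$ large.

A factor in (A.5) can be negative only if $N_e\ge5$. Its absolute value therefore has mean $1+O(p^5)$, and $n^2p^5\to0$. Thus the absolute value of (A.5) is $1+o(1)$ times the density of a product law. Under that law $N_e$ has mean $r_e+p_e\tilde F_e+O(p^5)$ and variance $O(p)$, and $\mathbb E\exp(N_e)\le1+Cp$. For balanced $\xi$ the means sum to $(1+o(1))N_0$. Chebyshev's and Chernoff's inequalities show that $\mathcal G^c$ has probability $o(1)$ under this law.

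Consequently
$$\tilde L_n=\operatorname{Re}\,\mathbb E\Bigl[\mathbb 1_{\mathcal G}\,\mathbb E_\omega\bigl(\mathbb 1\{\xi\text{ balanced}\}\Lambda_\omega\bigr)\Bigm|\mathcal D\Bigr]$$
satisfies $\mathbb E|\tilde L_n-L_n|\to0$.

**Step 3: a larger observation.** Condition (2.2) and $S\le d$ imply $\Delta^2(1+S)^7=o(n)$. Choose integers $\ell$ with
$$\frac{\ell}{1+S}\to\infty,\qquad \frac{\Delta^2\ell^7}{n}\to0,\qquad\text{and put }\rho=\frac{\Delta^2\ell^4}{n}. \tag{A.6}$$
If $N<\ell$, reveal everything. Otherwise divide the arcs into *groups* $g$ of sizes $\ell_g\in[\ell,2\ell)$ determined by $N$. Generate a group from $\ell_g$ tail *slots* and $\ell_g$ head slots. The slots receive independent *labels* with law $\pi$, and are joined by an independent uniform matching.

We use the following terms.

- A *pin* is a slot together with a label. It *occurs* if the slot has that label. An *open pair* is a pair $e$, and it occurs if $O_e\ge1$.
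- A *link* is either an open pair, or a tail pin and a head pin from one group. Each link joins two labels.
- A *conflict* is the union of one, two or three distinct links, with no slot in common, that form a closed walk on the labels.
- The groups and the open pairs are called *cells*.

Let $\mathcal X$ consist of $N$, all labels and all $O_e$. It determines $\mathcal G$, and it determines which conflicts occur. Let $R_g$ be the set of tail slots of $g$ that lie in an occurring conflict. The observation $\mathcal O$ consists of $\mathcal X$ and the matching partners of the slots in every $R_g$.

An unrevealed arc is not a loop, is not parallel to another edge, and lies in no triangle. So $\mathcal O$ determines all triangles. The degree of $x$ is its number of visible neighbors plus the number of slots labeled $x$ outside the revealed arcs. Thus $\mathcal O$ determines $\mathcal D$.

**Step 4: a union bound for kernels.** For independent copies $\omega,\omega'$ write
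$$\langle\kappa\rangle=\mathbb E_{\omega,\omega'}\bigl[\mathbb 1\{\xi,\xi'\text{ balanced}\}\,\kappa(\omega,\omega')\bigr].$$
Primes denote quantities evaluated at $\omega'$. Jensen's inequality gives
$$\mathbb E\tilde L_n^2\le\Bigl\langle\mathbb E\Bigl[\mathbb 1_{\mathcal G}\,\mathbb E(\Lambda_\omega\mid\mathcal O)\,\overline{\mathbb E(\Lambda_{\omega'}\mid\mathcal O)}\Bigr]\Bigr\rangle. \tag{A.7}$$
Sums, averages and pointwise products of Hermitian positive semidefinite (PSD) kernels are PSD, and $\langle\kappa\rangle\ge0$ for each such kernel.

Fix $N$ with $\ell\le N\le(1+\eta)N_0$. For a set $R$ of tail slots of $g$, let $\Lambda_g^R$ be the conditional mean of $\prod_{\text{arcs of }g}(1+K_{xy})$ given the labels and the partners of $R$. Put
$$\kappa_g^R=\mathbb E\bigl[\Lambda_g^R(\omega)\,\overline{\Lambda_g^R(\omega')}\bigm|\mathcal X\bigr],\qquad \Psi_g=\mathbb E[\kappa_g^\emptyset\mid N]-1.$$
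The kernel $\kappa_g^\emptyset$ is PSD. So are $\kappa_g^R-\kappa_g^\emptyset$ and $\Psi_g$, since they are covariances. Given $\mathcal X$ the matchings are independent, so the groups contribute to (A.7) the factor
$$\prod_g\kappa_g^{R_g}=\sum_{I\subset\{g:\,R_g\ne\emptyset\}}\ \prod_{g\in I}\bigl(\kappa_g^{R_g}-\kappa_g^\emptyset\bigr)\prod_{g\notin I}\kappa_g^\emptyset. \tag{A.8}$$

A *pattern* $\mathcal P$ is a set of pins and open pairs that is a union of conflicts connected through shared cells. We require that it give at most one label to each slot and use no label more than $\Delta$ times. A *cluster* $\gamma=(\mathcal P,R)$ is a pattern with a nonempty set $R$ of its pinned tail slots.

On $\mathcal G$, each $I$ in (A.8) determines a family of occurring clusters with disjoint cells. Take the connected components of the occurring conflicts that meet a group in $I$, and mark the slots in $\bigcup_{g\in I}R_g$. Different sets $I$ give different families.

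All terms are PSD, including the factor from the open edges. We therefore increase (A.7) by summing over all cell-disjoint families of occurring clusters, dropping $\mathbb 1_{\mathcal G}$, and replacing each $\mathbb 1\{O_e\ge1\}$ by $O_e$.

Now average over the cells, which are independent. The open edges on $e$ contribute $\exp(\nu_eJ_e\overline{J_e'})$. If the factor $O_e$ is present, this is multiplied by $\nu_e(1+J_e)(1+\overline{J_e'})$. Define the PSD kernels $Y=\sum_e\nu_eJ_e\overline{J_e'}$ and
$$\Psi_\gamma=\prod_{\text{pins }(s,x)\in\mathcal P}\pi_x\ \prod_{e\in\mathcal P}\nu_e(1+J_e)(1+\overline{J'_e})\ \prod_{g\text{ meeting }\mathcal P}\mathbb E\bigl[\kappa_g^{R\cap g}-\mathbb 1\{R\cap g\ne\emptyset\}\kappa_g^\emptyset\bigm|\text{the pins occur}\bigr].$$
A family contributes $\exp(Y)\prod_\gamma\Psi_\gamma\prod_g(1+\Psi_g)$, where the last product is over the groups it does not meet. Adding further PSD terms, we bound the right side of (A.7), given $N$, by
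$$\langle\exp(Y+U)\rangle,\qquad U=\sum_g\Psi_g+\sum_\gamma\Psi_\gamma. \tag{A.9}$$

**Step 5: conclusion.** By Cauchy–Schwarz and Propositions A.4 and A.6, (A.9) is at most $\exp(\beta\delta^2+o(1))$, uniformly in $N$. Values $N>(1+\eta)N_0$ are excluded by $\mathcal G$. Since $|1+K_{xy}|\le2$, values $N<\ell$ contribute at most $\mathbb P(N<\ell)\,4^\ell\langle\exp(\operatorname{Re}Y)\rangle=o(1)$. ∎

### A.3 Proofs of Technical Results

We keep the notation of the proof of Lemma A.2.

**Proposition A.3.** *Let $f$ be a bounded real function of independent variables $\zeta_1,\dots,\zeta_n$. Suppose $|\mathbb E(f\mid\zeta_i)-\mathbb Ef|\le b$ for all $i$, and that every mixed second difference of $f$ in coordinates $i,j$ is at most $b_{ij}$ in absolute value. Then for $q\ge2$,*
$$\|f-\mathbb Ef\|_q\le\sqrt{qn}\,b+q\Bigl(\sum_{i<j}b_{ij}^2\Bigr)^{1/2}.$$
*In particular, if $nb^2+\sum b_{ij}^2\to0$, then $\mathbb E\exp\{\lambda(f-\mathbb Ef)\}\to1$ for each fixed $\lambda$.*

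*Proof.* Martingale differences satisfy $\|\sum_jD_j\|_q^2\le(q-1)\sum_j\|D_j\|_q^2$ (Rio, 2009). Let $D_j$ be the differences of the Doob martingale of $f$. For fixed $\zeta_j$, the mean of $D_j$ is at most $b$ in absolute value, and changing $\zeta_i$ with $i<j$ changes $D_j$ by at most $b_{ij}$. The inequality, applied conditionally on $\zeta_j$, gives $\|D_j\|_q\le b+(q\sum_{i<j}b_{ij}^2)^{1/2}$. Applying it again to $\sum_jD_j$ proves the bound. The last claim follows by expanding the exponential. ∎

**Proposition A.4.** *For fixed $\lambda>0$, $\langle\exp(\lambda\operatorname{Re}Y)\rangle\le1+o(1)$.*

*Proof.* The form $Y=Y(M,M')$ is sesquilinear, and $|Y(M,M')|\le Cnd\,\|u(M)\|\,\|u(M')\|$. Also $\|u(M)\|^2\le Cn^{-2}\sum_e|M_e|^2$. For fixed $M'$ it follows that
$$Y(M,M')=\sum_ec_eM_e,\qquad \sum_e|c_e|^2\le Cd^2\|u(M')\|^2. \tag{A.10}$$
Write $M=\tilde F+X$, so that
$$Y=Y(\tilde F,\tilde F')+Y(X,M')+Y(\tilde F,X').$$
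By Hölder's inequality it suffices to treat each term for every fixed $\lambda$.

For the first term, fix a balanced $\xi'$. The term has mean zero in $\xi$. Proposition A.3 applies with $b=0$ and $\sum b_{ij}^2\le CS^2n^{-1/2}\to0$.

For the second term, Hoeffding's lemma in $z$ and (A.10) bound the conditional exponential moment, for balanced $\xi'$, by
$$\exp\bigl\{C\lambda^2\varepsilon^2d^2\bigl(\varepsilon^2n^{-1/2}+\|u(X')\|^2\bigr)\bigr\}.$$
Given $\xi'$, the real and imaginary parts of each $u(X')_x$ are sub-Gaussian with variance proxy $C\varepsilon^2/n$. By Jensen's inequality over $x\sim\pi$, the last display has mean $1+O(S^2n^{-1/2})=1+o(1)$. The third term is handled in the same way, with $\omega$ and $\omega'$ exchanged. ∎

Give each pin the *weight* $C_1/n$ and each open pair the weight $C_1p$. The weight of a pattern is the product of the weights of its elements.

**Proposition A.5.** *Each pattern can be assigned a rank $t\ge1$, equal to one exactly for single conflicts, such that it has at most $6t$ pins and $3t$ cells. The patterns of rank $t$ have total weight at most*
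$$C(d\ell)^3(C\rho)^{t-1}.$$
*The single conflicts with six pins in fewer than three groups have total weight at most $C\rho$.*

*Proof.* Explore a pattern by starting from one of its conflicts and processing cells in order of discovery. At the current cell, add a conflict that meets the cell and contains a new element. If there is none, move to the next cell. By connectedness this finds the whole pattern. Let $t$ be the least number of conflicts used by such an exploration. There are at most $2^{4t}$ sequences of the instructions "add" and "move".

Fix a partial pattern, and count only the weights of new elements. There are $O(nd)$ slots, and each label has been used at most $\Delta$ times. Hence:

1. The links with an end at a given label have total weight at most $C\Delta\ell$. That end is old, in at most $\Delta$ ways, or new, with total weight $O(d)$. The other end contributes $O(\ell)$.
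2. The links that join two given labels and contain a new element have total weight at most $C(nd\ell/n^2+\Delta\ell/n+p)\le C\Delta\ell/n$.
3. The links in the current cell have total weight at most $C\ell^2$.

Consider an added conflict, and choose one of its links in the current cell. Suppose another of its links contains a new element. Select that link last. The total weight is then at most $C\ell^2\cdot C\Delta\ell\cdot C\Delta\ell/n\le C\rho$.

Otherwise the chosen link has a new pin. Select its two slots and the label at its other end, with total weight at most $C\ell^2$. From that label follow the at most two remaining links, with total weight at most $(C\Delta\ell)^2$. They determine the label of the new pin, which costs $C_1/n$. The total is again at most $C\rho$.

For the initial conflict, bounds 1 and 2 hold with $d$ in place of $\Delta$. Summing over a starting label gives total weight at most $C(d\ell)^3$. This proves the first bound.

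For the last claim, there are at most $C(nd)^2\ell^4$ choices of slots and $n^3$ choices of labels, each of weight $(C_1/n)^6$. ∎

**Proposition A.6.** *If $c_0$ is small enough in terms of $\bar w$, then uniformly for $\ell\le N\le(1+\eta)N_0$,*
$$\mathbb E_{\omega,\omega'}\exp(2\operatorname{Re}U)\le\exp\bigl(2\beta\delta^2+o(1)\bigr).$$

*Proof.* **Expansion in one group.** Suppose $g$ has $s$ pins, and $R$ is a set of pinned tail slots. Under $\mathbb P_R$, let $m,m'$ be uniform matchings that agree on $R$ and are independent given the partners of $R$. Then
$$\kappa_g^R=\sum_{\mu,\mu'}\mathbb P_R(\mu\subset m,\ \mu'\subset m')\prod_{\mu}K\prod_{\mu'}\overline{K'},$$
where $\mu,\mu'$ run over partial matchings and $K,K'$ are evaluated at the labels. Call the edges of $\mu$ *red* and those of $\mu'$ *blue*.

By (A.4), averaging over the unpinned labels removes a summand unless every unpinned slot is covered by both colors or by neither. Call the remaining pairs $(\mu,\mu')$ *admissible*. We claim that
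$$\mathbb E_R\Bigl[\sum_{\substack{\mu\subset m,\ \mu'\subset m'\\ \text{admissible}}}2^{-|\mu|-|\mu'|}\Bigm|m\Bigr]\le2^{s+1}. \tag{A.11}$$
The union of $m$ and $m'$ consists of alternating cycles. The pins cut the cycles that contain them into $s$ segments. An admissible pair takes all or none of each segment, and all or none of each unpinned cycle.

Given $m$, the permutation $m^{-1}m'$ of the tail slots outside $R$ is uniform. A uniform permutation has on average one invariant set of each possible size. So the unpinned cycles contribute at most $\sum_j4^{-j}\le2$, which proves (A.11). Related second-moment calculations for hidden permutations appear in Han and Niles-Weed (2024).

**Expansion of $U$.** Substitute the definitions of $K$ and $J$. A factor $K$ becomes four summands: its edge is either kept, or has one or both ends replaced by fresh vertices with labels drawn from $\pi$. A factor $J$ becomes three summands, each with at least one fresh end. Call the fresh vertices and the unpinned slots *free*, and discard those that meet no edge.

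Writing out the sums over free labels expresses $U$ as a sum of *terms*
$$c\prod_{e\in H}M_e\prod_{e\in H'}\overline{M'_e},$$
where $H$ and $H'$ are red and blue multigraphs on $[n]$. Both are nonempty. For $\Psi_g$ this follows from admissibility. For $\Psi_\gamma$ it holds because $R\ne\emptyset$, and the coefficient $\mathbb P_R-\mathbb P_\emptyset$ vanishes when $\mu$ or $\mu'$ is empty.

Let $h=|H|+|H'|$. Bound $|c|$ by making the replacements
$$\pi_x\mapsto C_1/n,\quad \nu_e\mapsto C_1p,\quad p_e/\nu_e\mapsto1/\eta,\quad (1-\eta)^{-1}\mapsto2,\quad \mathbb P_R-\mathbb P_\emptyset\mapsto\mathbb P_R+\mathbb P_\emptyset.$$
The *mass* of a term is this bound times $(3\varepsilon)^h$. It dominates the absolute value of the term, and is invariant under permutations of $[n]$.

Fix a pattern of rank $t$, and sum $h^3$ times the mass over the substitutions and free labels. Apart from the pattern weight and the matching probabilities, the result is at most $C^t(C_2\varepsilon)^h$. The factors $1/\eta$ are absorbed in $C^t$, since there are at most $6t$ of them. Choose $c_0\le1/(2C_2)$. For $h\ge h_0$ we then have $(C_2\varepsilon)^h\le(2C_2\varepsilon)^{h_0}2^{-h}$. Applying (A.11) to each group and summing over $R$ gives, for $h_0\in\{2,6\}$,
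$$\sum_{\text{terms of }\mathcal P,\ h\ge h_0}h^3\,\text{mass}\le C^t\varepsilon^{h_0}\,\text{weight}(\mathcal P). \tag{A.12}$$
The corresponding sum over all terms of one $\Psi_g$ is at most $C\varepsilon^2$, and there are $O(nd/\ell)$ groups. By Proposition A.5 and (A.6),
$$B:=\sum_{\text{all terms}}h^3\,\text{mass}\le C\varepsilon^2\Bigl(\frac{nd}{\ell}+(d\ell)^3\Bigr),\qquad \frac Bn\le C\Bigl(\frac S\ell+S\rho\Bigr)\to0. \tag{A.13}$$

**The terms that survive averaging.** Put $\zeta_i=(\xi_i,\xi_i')$. Call a term *essential* if each of $H,H'$ is simple and has at most one leaf. Every other term has conditional mean zero given any single $\zeta_i$. Indeed, a loop gives a zero entry of $M$, a repeated edge is removed by (A.3), and a leaf other than $i$ is removed by the centering of $F$.

In an essential term both colors contain a cycle, so $h\ge6$. We divide the essential terms into four classes.

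*(a) A free label coincides with the label of another vertex of the term.* Such choices form a fraction at most $4h^2/n$ of all choices of free labels. For this class, $\sum h\cdot\text{mass}\le CB/n$.

In the remaining classes a free vertex meets at most one red edge. Every edge of a red cycle must then be an unmodified matching edge between two pinned slots.

*(b) The pattern has rank $t\ge2$.* The red matchings contain three edges between pinned slots. This event has probability at most $Ct^6\ell^{-3}$. Since (A.11) is conditional on the red matching, the bound (A.12) gains this factor. Summing over $t$ gives $\sum h\cdot\text{mass}\le C\varepsilon^6d^3\rho=CS^3\rho$.

*(c) The pattern is a single conflict with six pins in fewer than three groups.* Proposition A.5 and (A.12) give $\sum h\cdot\text{mass}\le C\varepsilon^6\rho$.

*(d) The pattern is a single conflict with six pins in three groups, and has distinct labels $x,y,v$.* The red cycle is the triangle $xyv$ and uses all six pins. Any further red edge would be isolated and so have two leaves. The same holds for blue. Thus $H=H'$ is that triangle.

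In class (d), both matchings of a group contain its pinned link with probability $1/\ell_g$ if the tail is in $R$, and $1/\ell_g^2$ otherwise. Summing over nonempty $R$ gives the coefficient
$$\frac{\pi_x^2\pi_y^2\pi_v^2}{(1-\eta)^6}\Bigl(\prod_g\frac1{\ell_g}-\prod_g\frac1{\ell_g^2}\Bigr)\ge0.$$
Each side of the triangle can be placed in group $g$ in $2\ell_g^2$ ways, and $\sum_g2\ell_g=2N$. Moreover $2N\pi_x\pi_y\le(1+\eta)p_{xy}$. The total coefficient of the triangle $xyv$ in class (d) therefore lies between $0$ and $\beta\,p_{xy}p_{yv}p_{xv}$. Its monomial has mean $(1+O(p))\tau^2$.

Let $\Theta$ be the sum of $h\cdot\text{mass}$ over classes (a)–(c). By (A.6) and (A.13), $\Theta\to0$. Hence
$$\mathbb E\operatorname{Re}U\le(1+O(p))\,\beta\,\frac{d^3w_2^3}{6}\,\tau^2+\Theta=\beta\delta^2+o(1). \tag{A.14}$$

**Concentration.** A monomial involves at most $2h$ labels. By permutation invariance, the terms involving two specified labels have total mass at most $CB/n^2$. Changing one $z_e$ or $z'_e$ therefore changes $U$ by at most $CB/n^2$. Put $U_0=\mathbb E_{z,z'}\operatorname{Re}U$. The bounded differences inequality gives
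$$\mathbb E_{z,z'}\exp(2\operatorname{Re}U)\le\exp\bigl(2U_0+CB^2/n^2\bigr).$$
For the same reason, the mixed second differences of $U_0$ in $\zeta_i,\zeta_j$ are at most $CB/n^2$.

Only essential terms involving $i$ contribute to $\mathbb E(U_0\mid\zeta_i)-\mathbb EU_0$. Classes (a)–(c) contribute at most $C\Theta/n$, and class (d) contributes at most $Cn^2p^3\varepsilon^6=CS^3/n$. Proposition A.3 thus applies with
$$nb^2+\sum_{i<j}b_{ij}^2\le C\,\frac{(S^3+\Theta)^2}{n}+C\,\frac{B^2}{n^2}\to0.$$
It follows that $\mathbb E\exp(2U_0)=(1+o(1))\exp(2\mathbb EU_0)$. Combining this with (A.14) completes the proof. ∎
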